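# Clustering from Adaptive Samples Alone: Optimal Sample Complexity without Cost Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast clustering algorithms often rely on a sampler that returns a data point with probability proportional to its (squared) distance to the current centers. To reach a constant approximation with $k$ centers, they also evaluate clustering costs or cluster sizes. We ask how well one can cluster when the sampler is the only access to the data. For $k$-median and $k$-means in any metric space and every $1\le t\le k$, we show that the best expected approximation ratio attainable with $k+t$ samples is $\Theta(1+\log(k/t))$. In particular, $\lceil 1.01k\rceil$ samples give a constant approximation. The previous assumption-free bound in this model, for $k$-median on $n$ points, was $\tilde O(\sqrt n k^2)$ samples. Our algorithm tolerates adversarial constant-factor errors in the sampling probabilities, and our lower bound holds for all adaptive algorithms. For Euclidean $k$-means, we also obtain a $(1+\epsilon)$-approximation from $O(k^2\epsilon^{-3}\log(k/\epsilon))$ exact samples. None of our bounds depends on the data size, dimension or aspect ratio.

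## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of distances, or squared distances, from the data to the nearest center. The $k$-means++ algorithm [1] draws each center with probability proportional to its current cost, a step called $D^z$-sampling ($z=1$ for $k$-median, $z=2$ for $k$-means). Its expected approximation ratio is $\Theta(\log k)$; see [2] for recent sharp bounds. This guarantee survives small multiplicative errors in the probabilities [3, 4].

There are two standard ways to remove the logarithm. Oversampling gives ratio $O(1+\log(k/t))$ with $k+t$ centers [5, 6, 2], and the sizes of the resulting clusters are then used to return to $k$ centers. Local search reaches a constant ratio after $O(k)$ further samples [7, 8], but it computes the cost of every proposed swap.

Both methods need information that a sampler does not supply. Samplers built from Markov chains [9] or from tree embeddings with rejection [10] never compute the cost by which they normalize. On acyclic database joins, exact $D^2$-sampling takes polynomial time, while approximating cluster sizes is NP-hard [11]. Cluster sizes can be estimated with the stronger oracle of [12], which conditions on arbitrary succinctly described sets, at a price polylogarithmic in $n$.

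Huang, Zhang, Cui, Wang and Feng [13] recently replaced the evaluation of swaps by sampling as well. For $k$-means, their bandit procedure uses $\tilde O(k^3)$ uniform samples in total, under a sub-Gaussian assumption. For $k$-median, they avoid assumptions by estimating each cost from collisions among $D$-samples, which takes $\tilde O(\sqrt nk^2)$ samples in total. The factor $\sqrt n$ is unavoidable for estimating a sum from proportional samples [14]. Their $k$-median search sees the data only through the sampler, which suggests a question: *how many calls to the sampler does clustering itself require?*

### 1.1 Our Contribution

We determine the optimal trade-off up to a constant factor in the ratio. A $\kappa$-sampler, defined in Section 2, is a $D^z$-sampler whose probabilities may be distorted by a factor $\kappa$.

**Theorem 1.** *Fix $z,\kappa\ge1$ and let $1\le t\le k$. In any metric space, there is an algorithm that makes at most $k+t$ calls to a $\kappa$-sampler, evaluates $O(k^2)$ distances between sampled points, and returns at most $k$ centers of expected cost $O(1+\log(k/t))\cdot OPT$.*

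**Theorem 2.** *Fix $z\ge 1$ and let $1\le t\le k$. Every randomized algorithm that makes at most $k+t$ calls to the exact sampler and returns $k$ centers has expected ratio $\Omega(1+\log(k/t))$ on some Euclidean instance. This holds even if it may query arbitrary finite sets and output arbitrary points.*

**Theorem 3.** *For $k$-means in $\mathbb R^d$ and $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximation can be found with probability $0.9$ from $O(k^2\epsilon^{-3}\log(k/\epsilon))$ calls to the exact sampler. Each query has at most $k$ points of $\mathbb R^{d+1}$, where the data are padded with a zero coordinate.*

Table 1: Comparison with existing sampling-based results.

| Ref | Sampler calls | Ratio | Further requirement |
|---|---|---|---|
| [1, 3] | $k$ | $O(\log k)$ | none |
| [6, 2] | $k+t$ | $O(1+\log(k/t))$ | $k+t$ centers, or cluster sizes |
| [8] | $(1+\epsilon)k$ | $O(\epsilon^{-3})$ | exact costs of swaps |
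| [13], $k$-means | $\tilde O(k^3)$ | $O(1)$ | sub-Gaussian swaps |
| [13], $k$-median | $\tilde O(\sqrt nk^2)$ | $O(1)$ | none |
| Theorems 1, 2 | $k+t$ | $\Theta(1+\log(k/t))$ | none |
| Theorem 3 | $O(k^2\epsilon^{-3}\log(k/\epsilon))$ | $1+\epsilon$ | Euclidean $k$-means |

## 2 Preliminary

Let $P$ be a finite multiset in a metric space with distance $\delta$, and let $B(x,R)$ denote a closed ball. For the current center set $C$, write $D(x)=\delta(x,C)$ and $\Phi=\sum_{x\in P}D(x)^z$. The optimal cost with $k$ centers is $OPT$.

On query $C$, a **$\kappa$-sampler** returns each $x\in P$ with probability between $D(x)^z/(\kappa\Phi)$ and $\kappa D(x)^z/\Phi$, conditionally on the entire past. For $C=\emptyset$, its probabilities are within a factor $\kappa$ of uniform. If $\Phi=0$, it reports this and our algorithms stop. The sampler is *exact* if $\kappa=1$.

Fix an optimal solution. For $x\in P$, let $\rho_x$ be the distance from $x$ to its optimal center. For an optimal cluster $A$, let $opt(A)=\sum_{x\in A}\rho_x^z$. The notation $\lesssim$ hides constants depending only on $z$ and $\kappa$. We set $\gamma=1/200$ and $\lambda=1/(64\kappa)$.

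## 3 The VoteSeed Algorithm

When $b$ centers remain to be opened, a step of $k$-means++ loses about $OPT/b$ in expectation. These losses add up to the logarithm. VoteSeed avoids them by preferring small balls that carry an $\Omega(1/b)$ fraction of the cost. Favoring such balls is an idea of Mettu and Plaxton [15]. The difficulty here is to find them with $O(1)$ samples per center on average, while the distribution keeps changing.

Some samples therefore serve only as *votes*. Each vote creates a ball, which we treat as a bandit arm, and an arm is *confirmed* when later votes land in it often enough. As in median elimination [16], the test becomes stricter as the remaining budget shrinks.

A *trial* with filter $g$ draws a point $x$ and adds it to $C$ with probability $g(x)^{z+1}$. A *plain* trial uses $g\equiv1$. A *filtered* trial uses

$$g(x)=\max_{\text{confirmed arms }(s,R)}\min\{1,\,(2-\delta(x,s)/R)_+\},$$

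where an empty maximum is $0$.

---

**Algorithm 1** VoteSeed$(k,t)$

1. Draw one point with the empty query, and let $C$ consist of it.
2. Let $m_0$ be the largest of $1,2,4,\dots$ that is at most $t/10^5$, or $0$ if there is none.
3. While $k-|C|\ge\max\{1,2m_0\}$, perform a plain trial.
4. If $m_0>0$, run Phase$(m_0/2^j,(j+2)^2)$ for $j=0,\dots,\log_2m_0$.
5. Return $C$.

---

**Algorithm 2** Phase$(m,r)$

1. Start with no arms. Repeat steps 2–5, called a *round*, until $mr^3$ rounds have passed or this phase has opened $m$ centers.
2. Draw a vote $y$, and create the arm $(y,D(y)/32)$ with score $0$.
3. Add $\mathbf 1[\delta(y,s)\le R]-\lambda/m$ to the score of every arm $(s,R)$. An arm is confirmed from the first time its score is at least $r$.
4. Perform a plain trial with probability $r^{-3}$, a filtered trial with probability $r^{-2}$, and no trial otherwise.
5. Delete every arm $(s,R)$ with $D(s)<8R$.
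6. After the rounds, perform plain trials until this phase has opened $m$ centers.

---

Let $b=k-|C|$. Before every trial of a phase, $m\le b<2m$. Call $B(s,2R)$ the *halo* of the arm $(s,R)$. Whenever a point is drawn, every existing arm satisfies

$$6R\le D(x)\le34R\quad\text{for all $x$ in its halo.}\tag{1}$$

Hence both filters satisfy, for $D(x)>0$,

$$g(y)\ge g(x)-34\,\delta(x,y)/D(x).\tag{2}$$

### 3.1 Hits, Misses and Uncovered Weight

We adapt the accounting of [1, 17]. As in [2], only part of a cluster can cover it. Initially all $k$ optimal clusters are *uncovered*. A new center $x\in A$ is a *hit* if $A$ is uncovered and $\rho_x\le\gamma g(x)D(x)$. The first center also counts as a hit. A hit covers $A$ and is denoted by $x_A$. Every other center is a *miss*.

**Lemma 1.** *There is a constant $c_1\ge1$ such that, conditioned on the past and on the next center being a hit on $A$, we have $E\sum_{p\in A}\delta(p,x_A)^z\le c_1\,opt(A)$.*

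It follows that

$$H=\sum_{A\text{ uncovered}}c_1\,opt(A)+\sum_{A\text{ covered}}\ \sum_{p\in A}\delta(p,x_A)^z$$

is a supermartingale starting at $c_1OPT$. It does not increase in expectation even when we condition on whether a trial opens a center.

The *core* of an uncovered cluster $A$ is $\{x\in A:\rho_x\le\gamma D(x)\}$. Let $W_A$ be the current cost of the core. Cores only shrink, and $W_A$ never increases. Let $U$ be the sum of $W_A$ over uncovered clusters. Then

$$\Phi-U\le\gamma^{-z}H.\tag{3}$$

After $M$ misses, the number of uncovered clusters is $u=b+M$. Put $\bar W=U/u$, with $\bar W=0$ if $u=0$.

Let $\tau$ be the first moment at which $U\le\Phi/2$ or $M\ge b$. Trials and rounds that start before $\tau$ are *active*. In an active round, $U>\Phi/2$ and $u<4m$. At time $\tau$, either $U\le\Phi/2$ or $u\le2M$, so (3) gives

$$\Phi_\tau\lesssim H_\tau+M_\tau\bar W_\tau.\tag{4}$$

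The next lemma shows that neither the filter nor the noise can make the average weight drift upward.

**Lemma 2.** *For every stopping time $\sigma\le\tau$ immediately following a trial, $E[\bar W_\tau\mid\text{history up to }\sigma]\lesssim\bar W_\sigma$.*

Give each active trial that produces a miss the *charge* $\Phi/b$, evaluated before the trial. This is at least the value of $\bar W$ after the trial. Applying Lemma 2 to each miss in (4), we get

$$E[\text{final cost}]\lesssim OPT+E[\text{total charge}].\tag{5}$$

Lemmas 1 and 2 are proved in Appendix A.

### 3.2 Bandit-Based Filtering

By (3), a plain trial has expected charge $\lesssim H/b$. We therefore need two facts: few plain trials occur while a phase is active, and filtered trials are cheap in total.

**Lemma 3.** *In a phase with parameters $(m,r)$, $E\sum_{\text{active rounds}}H\lesssim mr^2\,OPT$, where $H$ is evaluated at the start of each round.*

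**Lemma 4.** *The expected total charge of the filtered trials, over all phases, is $\lesssim OPT$.*

Lemma 3 holds because only $O(m)$ combinations of location and scale ever need confirmation. Lemma 4 holds because a point in a confirmed halo soon has its distance to $C$ halved. The exponent $z+1$ makes its contributions at different scales summable. The proofs, and the proof of Theorem 1, are in Appendix B.

## 4 A Matching Lower Bound

The $\Omega(\log(k/t))$ bounds of [6, 2] concern $k$-means++ itself. A general algorithm can delete centers, repeat queries, or suppress any part of the space by placing centers there. To handle this, we hide about $k-t$ heavy points among many light vertices of a simplex, and represent the sampler by exponential clocks, as in [6]. Jensen's inequality then shows that any strategy finding nearly all heavy points must also draw many light ones. Theorem 2 is proved in Appendix C.

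## 5 Extension to $(1+\epsilon)$-Approximation

Consider Euclidean $k$-means with an exact sampler. Let $C=\{c_1,\dots,c_k\}$ be a solution of cost $0<\Phi=O(OPT)$. In the spirit of [18, 19], we first build a set of candidate centers.

**Lemma 5.** *Using $O(k\epsilon^{-2}\log(2k))$ calls, one can construct a set $Z\supseteq C$ with $\log|Z|=O(\epsilon^{-1}\log(k/\epsilon))$ that contains a $(1+\epsilon)$-approximate solution with probability $0.98$.*

It remains to select a good solution without evaluating costs. We lift each $c_j$ to a height $h_j$ in the extra coordinate. The sampler then draws proportionally to

$$s_h(x)=\min_j\big(\delta(x,c_j)^2+h_j^2\big).$$

Let $S(h)=\sum_{x\in P}s_h(x)$. Suitable heights give an importance sampling distribution, in the sense of [20], for all competitive solutions at once.

**Lemma 6.** *Using $O(k\epsilon^{-1}\log^2(k/\epsilon))$ calls, one can find $h$ such that, with probability $0.98$, $S(h)\le60k\Phi$ and every $C'\subseteq Z$ of cost at most $\Phi$ satisfies $\delta(c_i,C')\le h_i$ for all $i$.*

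The normalizer $S(h)$ remains unknown, but it is the same for all solutions being compared. The proofs are in Appendix D.

## 6 Conclusion and Limitations

A distance-based sampler alone supports constant-factor clustering with barely more than $k$ calls, and $k$-means++ is the endpoint of an optimal trade-off. Our constants are large, and we report no experiments. The results concern sample complexity. With full access to Euclidean data, almost-linear running time is already known [21]. The selection step of Theorem 3 takes time exponential in $k/\epsilon$, and we do not claim that its sample bound is optimal.

# Technical Appendices

## A Hits, Misses and Uncovered Weight

Write $G(x)=g(x)D(x)$. A trial opens $x$ with probability $G(x)^{z+1}/(D(x)\Phi)$, up to a factor $\kappa$. The algorithm has bounded length, so optional stopping applies throughout.

**Proof of Lemma 1.** We have $\sum_{p\in A}\delta(p,x)^z\le2^{z-1}(opt(A)+|A|\rho_x^z)$. It therefore suffices to show $E\rho_{x_A}^z\lesssim opt(A)/|A|$. This is immediate for the first center.

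For a later trial, let $Z=\{x\in A:G(x)>0,\ \rho_x\le\gamma G(x)\}$ be the set of possible hits. Let $x^*$ maximize $G$ on $Z$, and put $G^*=G(x^*)$. Any $y\in A$ with $\rho_y\le\gamma G^*$ is within $2\gamma G^*$ of $x^*$. So $D(y)$ is within $1\%$ of $D(x^*)$, and (2) gives $g(y)\ge0.66\,g(x^*)$. Thus $G(y)\ge G^*/2$, and

$$\{y\in A:\rho_y\le\gamma G^*/2\}\subseteq Z\subseteq\{y\in A:\rho_y\le\gamma G^*\}.$$

In particular, $G$ and $D$ vary by only constant factors on $Z$, so the law of $x_A$ is within a constant factor of uniform on $Z$. Also, $\rho_x\le2\rho_y$ for all $x\in Z$ and $y\in A\setminus Z$. The average of $\rho^z$ on $Z$ is therefore at most $2^z$ times its average on $A$. □

**Proof of Lemma 2.** As in [3], we compare the weight of heavy clusters with the number of light ones. We add a discount that accounts for the time spent waiting for confirmation.

Assume $\sigma<\tau$, and put $\theta=2\bar W_\sigma$ and $K=12\kappa^2$. Call a cluster *light* if it is uncovered with $W_A\le\theta$ at time $\sigma$. There are at least $u_\sigma/2$ light clusters. Let $\ell$ count those still uncovered.

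For an uncovered $A$, let $w_A$ be $W_A$ rounded up to an integer power of two, with $w_A=0$ if $W_A=0$. Put $e_A=w_A\mathbf 1[w_A\ge K\theta]$, and $e_A=0$ for covered clusters. Light clusters have $e_A=0$.

*Stretches.* Call an uncovered cluster *big* in a round if $w_A\ge\Phi/(16m)$. A *stretch* of $A$ is a maximal sequence of rounds of one phase in which $A$ is big and $w_A$ is constant. Since $\Phi$ never increases, a stretch ends only when $A$ is covered, $w_A$ at least halves, or the rounds of the phase end.

We claim that an arm created at a core point of $A$ during a stretch survives the stretch, and that its ball contains the core. Let $o$ be the optimal center of $A$, and let $\Delta$ be the value of $D(o)$ when the stretch starts. Core points satisfy $|D(x)-D(o)|\le\gamma D(x)$. The core only shrinks, and $W_A$ keeps at least half its initial value. Hence $D(o)\ge\frac{1-\gamma}{2(1+\gamma)}\Delta\ge0.49\Delta$ throughout the stretch. All core points lie within $\Delta/199$ of $o$. So the arm $(s,R)$ has $0.015\Delta\le R\le0.032\Delta$, and $D(s)\ge0.48\Delta$ throughout. This proves the claim.

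During a stretch, let $y_A$ be the maximum of $0$ and the scores of these arms, frozen once it is at least $r$. Outside stretches, let $y_A=0$. Put

$$Q_A=\frac{e_A\,(1-y_A/r^2)}{\ell+1},\qquad Q=\sum_AQ_A.$$

Since $y_A\le r+1$ and $r\ge4$, the discount $1-y_A/r^2$ lies in $[(1+2/r)^{-1},1]\subseteq[1/2,1]$. Thus a change in $w_A$ never increases the numerator of $Q_A$.

*One trial.* A light cluster is hit with probability at most $\kappa\ell\theta/\Phi$. This multiplies $Q_A$ by at most $1+1/\ell$, whereas a hit on $A$ makes $Q_A$ zero. Writing primes for new values,

$$E[Q_A']\le Q_A\big(1+\kappa\theta/\Phi-\Pr[A\text{ is hit}]\big).\tag{6}$$

If $e_A>0$ and $g=1$ on the core, then $\Pr[A\text{ is hit}]\ge W_A/(\kappa\Phi)\ge6\kappa\theta/\Phi$. In particular, a plain trial does not increase any $Q_A$ in expectation.

*One active round.* Put $\eta=\kappa\theta/(r^2\Phi)$. By (6), step 4 multiplies each $Q_A$ by at most $1+\eta$ in expectation. Now let $A$ be big with $e_A>0$.

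- If $y_A$ is frozen, then $g=1$ on the core, and the expected factor is at most $1-5\eta$.
- Otherwise, the vote raises $y_A$ by at least $1-\lambda/m$ if it lands in the core, and lowers it by at most $\lambda/m$ if not. Since $W_A\ge\Phi/(32m)$, the expected gain is at least
$$\frac{W_A}{\kappa\Phi}-\frac\lambda m\ge\frac{W_A}{2\kappa\Phi}\ge3r^2\eta.$$
The expected factor over the round is at most $(1-3\eta)(1+\eta)\le1-2\eta$.

Splitting $Q$ between big clusters and the others, we get $E[Q']-Q\le\eta(Q_{\rm other}-2Q_{\rm big})$.

Suppose $Q_{\rm other}>0$. Then $K\theta<\Phi/(16m)$, so every big cluster has $e_A=w_A$. Since $u<4m$, the other clusters have total $w_A$ at most $\Phi/4$. Since $U>\Phi/2$, the big clusters have total at least $\Phi/4$. Hence $2Q_{\rm big}\ge Q_{\rm other}$, and $E[Q']\le Q$ in every case.

*Conclusion.* When the rounds of a phase end, resetting the discounts multiplies $Q$ by at most $1+2/r$. These factors have product at most $e^2$. So $EQ_\tau\le e^2Q_\sigma\le4e^2\bar W_\sigma$. Finally, $U\le K\theta u+\sum_Ae_A$, and $u\ge\ell+1$ whenever some $e_A$ is positive. Thus $\bar W_\tau\le K\theta+2Q_\tau$. □

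## B Bandit-Based Filtering

Call a point *pending* if it lies in the core of an uncovered cluster and has $g<1$ for the filter given by the currently confirmed arms.

**Lemma B.1.** *Suppose a phase starts before $\tau$. Among its first $q$ votes, at most $118(r+1)m+10\lambda q$ are pending when drawn.*

*Proof.* Let $Y$ consist of the optimal centers of the clusters uncovered at the start of the phase, together with the centers opened in the phase. Then $|Y|\le5m$. A farthest-first traversal gives nested sets $N_i\supseteq N_{i+1}$ in $Y$, for $i\in\mathbb Z$, such that points of $N_i$ are at least $2^i$ apart and every point of $Y$ is within $2^i$ of $N_i$.

Consider a pending vote $y$ with optimal center $o$. Choose $i$ so that $L:=2^{i+8}\le D(y)<2L$, and let $v$ be the point of $N_i$ nearest to $o$. Give $y$ the *label* $(v,i)$. Then $\delta(y,v)<0.014L$, and both $D(o)$ and $D(v)$ lie in $[0.98L,2.02L]$.

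*There are at most $118m$ labels.* If $D(o)$ still has its value from the start of the phase, there are at most two choices of $i$ for this $o$. This accounts for at most $8m$ labels.

Otherwise, the center nearest to $o$ belongs to $Y$. Its nearest point $v'\in N_i$ satisfies $0<\delta(v,v')<2^{i+10}$. Distinct points $v\in N_{i+11}$ have distinct such neighbors $v'$, all in $N_i\setminus N_{i+11}$. So at most $2|N_i\setminus N_{i+11}|$ labels of this kind have index $i$. Summing over $i$ gives at most $22|Y|\le110m$ labels.

*Each label has few votes.* Fix a label whose first and last votes occur in rounds $q_1$ and $q_2$. The first vote creates an arm $(s,R)$ with $L/32\le R<L/16$. Its ball contains every vote with this label. It still exists in round $q_2$, because then $D(s)\ge0.97L>8R$. The last vote is pending, so the arm is unconfirmed when that vote is drawn. The label therefore has at most $r+1+(q_2-q_1)\lambda/m$ votes.

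Throughout rounds $q_1,\dots,q_2$, we have $D(v)\in[0.98L,2.02L]$. For a given $v$ and a given round, at most two values of $i$ allow this. So the differences $q_2-q_1$ sum to at most $2|Y|q\le10mq$. □

**Proof of Lemma 3.** Assume the phase starts before $\tau$. After $q$ rounds, define

$$\Gamma=118(r+1)m+10\lambda q-\#\{\text{pending votes}\}+r^2\big(m-\#\{\text{centers opened in the phase}\}\big).$$

By Lemma B.1, $\Gamma\ge0$. Initially $\Gamma\lesssim mr^2$.

In an active round, let $\beta\Phi$ be the cost of the pending points. The vote is pending with probability at least $\beta/\kappa$. The other core points have $g=1$ and cost at least $(1/2-\beta)\Phi$. So a center is opened with probability at least $r^{-2}(1/2-\beta)/\kappa$. The expected decrease of $\Gamma$ is therefore at least $1/(2\kappa)-10\lambda\ge1/(4\kappa)$.

A trial affects $\Gamma$ only through whether it opens a center. Lemma 1 then gives $E[H'\Gamma']\le H\Gamma-H/(4\kappa)$. Summing over the active rounds proves the lemma. □

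Say that $x$ has *level* $i$ when $2^i\le D(x)<2^{i+1}$.

**Lemma B.2.** *Fix a point $x$, an integer $i$ and a stopping time $\sigma$. Let $X$ be the sum of $1/(mr^2)$ over all rounds, in all phases, at whose step 4 the point $x$ has level $i$ and lies in the halo of a confirmed arm created after $\sigma$. Then $E[X\mid\text{history up to }\sigma]\lesssim1$.*

*Proof.* For an arm $(s,R)$, let $\nu=R^z|P\cap B(s,R)|/\Phi$. This quantity never decreases. While the arm exists, a draw lands in its ball with probability between $7^z\nu/\kappa$ and $33^z\kappa\nu$.

Call the arm *false* if it becomes confirmed while $33^z\kappa\nu\le\lambda/(2m)$. As long as this inequality holds, $2^{\rm score}$ is a supermartingale after the arm's first round, because $(1+\frac{\lambda}{2m})2^{-\lambda/m}\le1$. By the maximal inequality, each new arm becomes false with conditional probability at most $2^{1-r}$.

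Suppose $x$ is in the halo of a confirmed arm that is not false. With probability $\gtrsim1/(mr^2)$, step 4 opens a center in that arm's ball. This center is within $3R\le D(x)/2$ of $x$, so $x$ leaves its level. A point leaves level $i$ only once. These rounds therefore contribute $\lesssim1$ to $EX$.

It remains to count false arms. By (1), an arm that contributes to $X$ was created when $x$ had some level $i'\in\{i,\dots,i+3\}$. At that time $D(x)\ge30R$, so the vote that created it lay in $B(x,2^{i'}/4)$.

In any round, if the vote lands in this ball with probability $p$, then a plain trial opens a center there with probability at least $p/(\kappa^2r^3)$. Such a center ends level $i'$. So a phase creates at most $4\kappa^2r^3$ relevant arms in expectation, of which $\lesssim r^32^{-r}$ become false. Each contributes at most $mr^3/(mr^2)=r$ to $X$. Finally, the sum of $r^42^{-r}$ over the phases is bounded. □

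**Proof of Lemma 4.** The expected charge of the filtered trials is at most

$$\kappa\,E\sum_{\text{rounds}}\frac1{mr^2}\sum_{x\text{ that would be a miss}}\frac{G(x)^{z+1}}{D(x)}.$$

Only points in confirmed halos contribute. They are of two kinds.

*Points with $\rho_x>\gamma G(x)$.* Here $G(x)\le\min\{\rho_x/\gamma,D(x)\}$. By Lemma B.2, applied from the start, the total contribution of $x$ is

$$\lesssim\sum_{i\in\mathbb Z}2^{-i}\min\{\rho_x,2^i\}^{z+1}\lesssim\rho_x^z.$$

These contributions sum to $\lesssim OPT$.

*Points with $\rho_x\le\gamma G(x)$ in a covered cluster $A$.* Let $\sigma$ be the time at which $A$ was covered. We claim that every existing arm whose halo contains $x$ was created after $\sigma$.

Suppose instead that such an arm $(s,R)$ is older. Let $D_0$ denote distances just before $x_A$ was opened. By (1), $D(x)\le D_0(x)\le34R$, so

$$\delta(x,x_A)\le\gamma D(x)+\gamma D_0(x_A)\le68\gamma R+\gamma\,\delta(x,x_A).$$

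This gives $D(x)\le\delta(x,x_A)<R$, contradicting (1).

We may therefore apply Lemma B.2 at time $\sigma$, to the levels with $2^i\le\delta(x,x_A)$. The conditional expected contribution of $x$ is $\lesssim\delta(x,x_A)^z$. By Lemma 1, these contributions also sum to $\lesssim OPT$ in expectation. □

**Proof of Theorem 1.** At most $k$ calls open a center, and every other call occurs in a round. A round makes at most two calls, so the number of other calls is at most

$$2m_0\sum_{j\ge0}2^{-j}(j+2)^6<10^5m_0\le t.$$

The algorithm uses only distances among these $O(k)$ points.

By (5), it remains to bound the expected charge. The plain trials in step 3 of Algorithm 1 contribute

$$\lesssim\sum_{b=\max\{1,2m_0\}}^{k-1}\frac{OPT}b\lesssim(1+\log(k/t))\,OPT.$$

The filtered trials contribute $\lesssim OPT$ by Lemma 4.

Now fix a phase. By Lemma 3, the plain trials inside its rounds contribute $\lesssim r^{-3}m^{-1}\cdot mr^2\,OPT=OPT/r$.

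Let $\mathcal E$ be the event that step 6 performs an active trial, and let $H^*$ be the value of $H$ when step 6 starts. On $\mathcal E$, all $mr^3$ rounds took place and were active. Since $H$ is a nonnegative supermartingale, every $q\le mr^3$ satisfies

$$E[H^*\mathbf 1_{\mathcal E}]\le E\big[H_{\text{start of round }q}\,\mathbf 1[\text{round }q\text{ is active}]\big].$$

Averaging over $q$ and using Lemma 3 gives $E[H^*\mathbf 1_{\mathcal E}]\lesssim OPT/r$. Step 6 has at most $m$ trials, each with $b\ge m$, so it also contributes $\lesssim OPT/r$. The theorem follows from $\sum_j(j+2)^{-2}<1$. □

## C A Matching Lower Bound

**Proof of Theorem 2.** Raising $t$ to $\lceil k^{2/3}\rceil$ only helps the algorithm, and changes $1+\log(k/t)$ by at most a constant factor. The claim is trivial for $t>k/4$. So assume $k^{2/3}\le t\le k/4$, and set

$$\Lambda=\ln(k/t),\qquad N=24k^2,\qquad\pi=\frac{k-t}N,\qquad w=\Big\lfloor\frac{N\Lambda}{24t}\Big\rfloor.$$

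The instance consists of the basis vectors $e_1,\dots,e_N$. Independently, each is *heavy* (multiplicity $w$) with probability $\pi$, and *light* (multiplicity $1$) otherwise.

*The optimum.* Let $J$ be the number of heavy vectors. Since $(x-t)_+\le x^2/(4t)$, we have $E(J-k)_+\le k/(4t)$. Using $\Lambda\le k/t$ and $t^3\ge k^2$,

$$E[OPT]\le2^{z/2}\big(N+wk/(4t)\big)\le2^{z/2+1}N.$$

*Clocks.* Give each $e_i$ its own clock and an independent Poisson process whose rate is its multiplicity. On query $C$, run clock $i$ at speed $\delta(e_i,C)^z$, or at speed $1$ if $C=\emptyset$. Stop all clocks at the first arrival and return its vector. By memorylessness, this implements the exact sampler.

Let $T_i\in[0,\infty]$ be the final reading of clock $i$ in the modified run where process $i$ has no arrivals. It is independent of process $i$ and of the multiplicity of $e_i$. In the real run, $e_i$ is never returned exactly when its process has no arrival by time $T_i$. We then call $e_i$ *unseen*, and the two runs coincide.

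For a uniform index $I$, put $p_0=Ee^{-T_I}$ and $p_1=Ee^{-wT_I}$. Jensen's inequality gives $p_1\ge p_0^w$. At most $k+t$ vectors are seen, so

$$(N-k+t)(1-p_0)+(k-t)(1-p_1)\le k+t.$$

If $p_1\le t/k$, this gives $1-p_0\le6t/N$. But then $p_1\ge e^{-12tw/N}\ge\sqrt{t/k}$, a contradiction. Hence the expected number of unseen heavy vectors is $(k-t)p_1\ge3t/4$.

*The output.* Call $e_i$ *served* if an output center is at distance less than $1/\sqrt2$ from it. At most $k$ vectors are served. Conditioning on the modified run and using $e^{-wT_i}\le e^{-T_i}$,

$$\Pr[e_i\text{ heavy, unseen, served}]\le\frac\pi{1-\pi}\Pr[e_i\text{ light, unseen, served}].$$

The right-hand sides sum to at most $2\pi k\le1/4$. So at least $t/2$ heavy vectors are unserved in expectation, and the expected cost is at least $2^{-z/2}wt/2\ge2^{-z/2}N\Lambda/96$. Comparing with $E[OPT]$, some instance has expected ratio at least $\Lambda/(192\cdot2^z)$. □

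## D Extension to $(1+\epsilon)$-Approximation

**Proof of Lemma 5.** Let $L$ be an integer equal to a sufficiently large constant times $1/\epsilon$. Draw $O(kL^2\log(2k))$ points with query $C$. Write $\bar x$ for the center nearest to $x$. For an $L$-tuple $T$ of drawn points, put

$$u_T=\frac1L\sum_{x\in T}\frac{x-\bar x}{D(x)^2}.$$

Let $Z$ consist of all points $\bar c+\alpha u_T/\|u_T\|^2$. Here $\bar c$ is an average of $L$ centers of $C$, with repetitions allowed, and $\alpha\in\{0,1/L,\dots,4\}$. The second term is read as $0$ if $u_T=0$. Then $C\subseteq Z$ and $\log|Z|=O(L\log(kL))$.

Fix a nonempty optimal cluster $A$ with mean $\mu$. Let $\Phi_A$ be its current cost, let $a=\Phi_A/|A|$, and let $v$ be the mean of $x-\bar x$ over $A$. The points $\bar x$ have mean $\mu-v$. Averaging $L$ random ones shows that some $\bar c$ satisfies

$$|A|\,\|\bar c-(\mu-v)\|^2\le\frac1L\sum_{x\in A}\|\bar x-\mu\|^2\le\frac{2(\Phi_A+opt(A))}L.$$

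It remains to approximate $v$. If $\Phi_A<\Phi/(kL)$, take $\alpha=0$, since $|A|\|v\|^2\le\Phi_A$.

Otherwise, consider a draw $x$ conditioned to lie in $A$. The vector $a(x-\bar x)/D(x)^2$ has mean $v$ and expected squared norm at most $a$. By Markov's inequality, a tuple $T$ of $L$ such draws satisfies, with probability at least $1/2$,

$$\|au_T-v\|^2\le4a/L\qquad\text{and}\qquad\alpha^*:=a\|u_T\|^2\le4.$$

Round $\alpha^*$ down to a multiple $\alpha$ of $1/L$. Since $(\alpha^*-\alpha)^2\le\alpha^*/L$, the vector $\alpha u_T/\|u_T\|^2$ is within $\sqrt{a/L}$ of $au_T$, and hence within $3\sqrt{a/L}$ of $v$.

By Chernoff and union bounds, with probability $0.98$ every cluster with $\Phi_A\ge\Phi/(kL)$ receives $\Omega(\log(2k))$ disjoint tuples, one of which succeeds. Each $A$ then has a candidate $c_A\in Z$, and together these cost at most

$$OPT+\sum_A|A|\,\|c_A-\mu_A\|^2=OPT+O(\Phi/L)\le(1+\epsilon)OPT.\qquad\square$$

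**Proof of Lemma 6.** For a draw with heights $h$, the observable quantity $D(x)^2/s_h(x)$ lies in $[0,1]$ and has mean $\Phi/S(h)$. So $O(\log(k/\epsilon))$ draws give a test that accepts if $S(h)\le5\Phi$ and rejects if $S(h)>10\Phi$. We will run $O(k\log|Z|)$ tests, and with probability $0.98$ all are correct.

For an index $i$ and a number $\ell\ge0$, define heights $h^{i,\ell}_j=(\ell-\delta(c_i,c_j))_+$. Run a binary search on the sorted distinct values $\delta(c_i,c)$, $c\in Z$. The value $0$ is accepted. So the search finds a value $h_i$ such that $h^{i,h_i}$ is accepted and the next value, if any, is rejected. We return $h=(h_1,\dots,h_k)$.

Suppose $C'\subseteq Z$ costs at most $\Phi$, and let $\ell\le\delta(c_i,C')$. Then $h_j^{i,\ell}\le\delta(c_j,C')$ for all $j$. Taking $c_j$ nearest to $x$ gives

$$s_{h^{i,\ell}}(x)\le3D(x)^2+2\delta(x,C')^2.$$

So $S(h^{i,\ell})\le5\Phi$, and $\ell$ is not rejected. It follows that $\delta(c_i,C')\le h_i$.

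Next, let $c_i$ be the center nearest to $x$. For every $j$ we have $h_i\le h_j^{i,h_i}+2\delta(x,c_j)$, so $h_i^2\le5s_{h^{i,h_i}}(x)$ by Cauchy–Schwarz. Thus $s_h(x)\le D(x)^2+h_i^2\le6s_{h^{i,h_i}}(x)$. Summing over $x$ gives $S(h)\le6\sum_iS(h^{i,h_i})\le60k\Phi$. □

**Proof of Theorem 3.** By Theorem 1 with $t=k$ and Markov's inequality, we obtain $C$ with $\Phi=O(OPT)$ with probability $0.98$. If $\Phi=0$, we are done. Otherwise, apply Lemmas 5 and 6.

Call $C'\subseteq Z$ *admissible* if $|C'|\le k$ and $\delta(c_i,C')\le h_i$ for all $i$. The best solution in $Z$ costs at most $\Phi$, so it is admissible.

Every admissible $C'$ satisfies $\delta(x,C')^2\le\min_j(\delta(x,c_j)+h_j)^2\le2s_h(x)$. For a draw with heights $h$, the quantity $\delta(x,C')^2/s_h(x)$ therefore lies in $[0,2]$. Its mean is

$$\frac{\mathrm{cost}(C')}{S(h)}\ge\frac{OPT}{60k\Phi}=\Omega(1/k).$$

There are at most $|Z|^k$ admissible sets. By Chernoff and union bounds, $O(k^2\epsilon^{-2}\log|Z|)$ draws estimate all these means within a factor $1\pm\epsilon$, with probability $0.98$. The admissible set with the smallest estimate is a $(1+O(\epsilon))$-approximation. Rescaling $\epsilon$ completes the proof. □
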